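\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ps}{\Phi^{\rm sum}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax optimality of Choquet regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choquet regularizers were proposed by Han, Wang and Zhou (2022) as an alternative to entropy for encouraging exploration. We show that they are forced by a learning problem whose statement involves no regularizer: regret minimization against Lipschitz, not necessarily concave, rewards on the real line. We solve this problem exactly. With $n$ rounds to go, a minimax policy maximizes the past reward plus an explicit Choquet regularizer. Up to an additive constant, no other concave upper semicontinuous regularizer has this property. The minimax regret equals that of Cover's two-action game, for every horizon and also when the horizon is unknown. In contrast, entropy regularization loses a factor of order $\sqrt{\log T}$ over $T$ rounds, whatever rule sets the temperature. For multi-dimensional actions and supermodular rewards, the exact solution is given by the sum of the marginal Choquet regularizers.
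\end{abstract}

\noindent\textsc{Keywords}: Choquet integrals, exploration, online learning, minimax regret, convex order, supermodularity.

\section{Introduction}

A standard way to make a learning agent explore is to reward it for the randomness of its policy. In continuous-time reinforcement learning (RL), randomness is usually measured by differential entropy, following Wang, Zariphopoulou and Zhou (2020). Han, Wang and Zhou (2022), henceforth HWZ, replace entropy by a \emph{Choquet regularizer}. They characterize these functionals by axioms, solve the linear--quadratic (LQ) problem, and show that every location--scale family with finite variance is optimal for some Choquet regularizer. Guo, Han and Wang (2023) and Guo et al.\ (2025) carry the approach to portfolio selection and to games.

In that work the regularizer is part of the objective, and a policy is optimal only relative to it. This suggests two questions.
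\begin{enumerate}
\item Is there a learning problem, stated in terms of rewards alone, whose exact solution is Choquet regularization?
\item If so, could entropy or any other regularizer solve it equally well?
\end{enumerate}

The answers are yes and no, respectively. The problem is the basic one of online learning with a real-valued action. In each round the agent picks a distribution of actions, and then an arbitrary $1$-Lipschitz reward function is revealed. The agent's regret is its shortfall relative to the best fixed action.

The order of the minimax regret over $T$ rounds is well understood. Entropy regularization gives $O(\sqrt{T\log T})$; see Maillard and Munos (2010) and Krichene et al.\ (2015). The logarithm is removed by multiscale weighting (Cesa-Bianchi et al., 2017; Yang, Tan and Wong, 2017), by random linear perturbations (Suggala and Netrapalli, 2020), and by Gaussian process perturbations (Terenin and Negrea, 2025). These results do not identify the leading constant or the minimax policies. Exact solutions are known for \emph{linear} rewards, where only the mean of the policy matters. The game is then the two-action game of Cover (1966). McMahan and Abernethy (2013) solve it with a penalized comparator, and Harvey et al.\ (2020) with an unknown horizon. Concave rewards reduce to linear ones by taking tangents, but general Lipschitz rewards do not admit that reduction.

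We obtain what is, to our knowledge, the first exact solution without concavity. Let $S_n$ be a simple random walk and $D$ the diameter of the action set. Theorem~\ref{t:value} shows that the minimax regret is $\frac D2\E|S_T|$, the same as for linear rewards. It is attained by an explicit sequence of Choquet regularizers, which runs from a nearly Gaussian one in the early rounds to the Gini mean difference in the last round. Theorem~\ref{t:unique} is the converse: a concave upper semicontinuous regularizer that yields a minimax policy from every position must be this Choquet regularizer, up to a constant. Thus the axioms of HWZ, such as quantile additivity and consistency with convex order, become consequences of optimality. Theorem~\ref{t:any} shows that every time-uniform regret bound attainable by any method is attainable by Choquet regularization. Theorem~\ref{t:entropy} shows that the factor $\sqrt{\log T}$ is unavoidable for all policies whose density increases with the past reward.

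Theorems~\ref{t:value}--\ref{t:any} are proved for actions in $\R^d$ and supermodular rewards, a condition that is void when $d=1$. The regularizer that appears is the sum of the marginal Choquet regularizers, one of the multivariate candidates that HWZ leave for future study.

Sampling the adversary's remaining moves is an old idea; see Cover (1966) and the random playout method of Rakhlin, Shamir and Sridharan (2012). The ingredient that makes it exact here is Lemma~\ref{l:step}, in which the current move is replaced by a uniform variable.

Section~\ref{s:2} describes Choquet-regularized policies. Section~\ref{s:3} formulates the learning problem and proves the static inequality behind it. Section~\ref{s:4} contains the four theorems. Section~\ref{s:5} gives an application to controlled diffusions, and Section~\ref{s:6} concludes.

\section{Choquet regularizers and their policies}\label{s:2}

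Let $h:[0,1]\to\R$ be continuous and concave with $h(0)=h(1)=0$. The Choquet regularizer of a compactly supported distribution $\Pi$ on $\R$, with quantile function $Q_\Pi$, is
\begin{equation}\label{e:phi}
\Phi_h(\Pi)=\int_\R h\big(\Pi([x,\infty))\big)\dd x=\int_0^1Q_\Pi(p)\,h'(1-p)\dd p;
\end{equation}
see Definition 1 and Lemma 2 of HWZ. The function $p\mapsto h'(1-p)$ is a.e.\ the quantile function of an integrable random variable $Z$ with mean zero, and every such $Z$ arises in this way. We call $Z$ the \emph{sampler} of $h$, and $h$ the \emph{distortion} of $Z$. By \eqref{e:phi}, $\Phi_h(\Pi)=\E[XZ]$ whenever $X\sim\Pi$ and $Z$ are comonotonic, that is, nondecreasing functions of one random variable. For $\Pi$ on $\R^d$ with marginals $\Pi^1,\dots,\Pi^d$, put
\[
\Ps_h(\Pi)=\sum_{i=1}^d\Phi_h(\Pi^i).
\]

The action set $U\subseteq\R^d$ is a nonempty closed set that contains the coordinatewise maximum $a\vee a'$ and minimum $a\wedge a'$ of any two of its points. A function $H$ on $U$ is \emph{supermodular} if $H(a\vee a')+H(a\wedge a')\ge H(a)+H(a')$ for all $a,a'\in U$. When $d=1$, every nonempty closed set and every function qualify. We write $|u|=\sum_i|u_i|$ and $m(u)=\sum_iu_i$, and Lipschitz constants refer to this norm. If $U$ is compact, it has a least element $\underline u$ and a greatest element $\overline u$, and its diameter is $D=m(\overline u)-m(\underline u)$, which we assume positive.

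Let $\M(U)$ be the set of compactly supported distributions on $U$, and write $\Pi(f)=\int f\dd\Pi$. Let $\mathcal S$ be the set of continuous supermodular functions $H$ on $U$ that, if $U$ is unbounded, satisfy $H(u)/|u|\to-\infty$ as $|u|\to\infty$. For $H\in\mathcal S$ define the finite convex function
\[
H^\sharp(y)=\max_{u\in U}\{H(u)+y\,m(u)\},\qquad y\in\R.
\]

The two results of this section are versions of known facts. They combine the monotonicity theorem of Topkis (1978), the rearrangement inequality of Lorentz (1953), and the duality between regularization and perturbation; see Natarajan, Song and Teo (2009), Abernethy et al.\ (2014) and Bach (2019). We prove the forms we need.

\begin{lemma}\label{l:sep}
Let $H\in\mathcal S$. The maximum defining $H^\sharp(y)$ has a greatest maximizer $u_H(y)$, whose coordinates $u_{H,i}(y)$ are nondecreasing in $y$. With $\phi_i(y)=\int_0^yu_{H,i}(s)\dd s$, we have
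\begin{align}
H^\sharp(y)&=H^\sharp(0)+\sum_i\phi_i(y),&&y\in\R,\label{e:diag}\\
H(a)+\langle z,a\rangle&\le H^\sharp(0)+\sum_i\phi_i(z_i),&&a\in U,\ z\in\R^d.\label{e:sep}
\end{align}
\end{lemma}

\begin{proof}
For $z\in\R^d$ let $H_z=H+\langle z,\cdot\rangle$ and $\widehat H(z)=\max_UH_z$. Suppose that $z\le z'$, that $a$ maximizes $H_z$, and that $a'$ maximizes $H_{z'}$. Since $a\vee a'-a'=a-a\wedge a'\ge0$, supermodularity gives
\[
H_{z'}(a\vee a')+H_z(a\wedge a')\ge H_{z'}(a')+H_z(a).
\]
Hence $a\vee a'$ maximizes $H_{z'}$. Taking $z=z'$ shows that a maximizer of $H_z$ with the largest coordinate sum is the greatest maximizer; call it $\hat u(z)$. Taking $z\le z'$ then gives $\hat u(z)\le\hat u(z')$. Set $u_H(y)=\hat u(y\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. As $m(u_H(y))$ is a subgradient of $H^\sharp$ at $y$, \eqref{e:diag} follows.

Fix $z$. The function $g(s)=\widehat H(z\wedge s\mathbf 1)$ is locally Lipschitz. For $s\notin\{z_1,\dots,z_d\}$ and small $\delta>0$,
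\[
g(s)-g(s-\delta)\le\delta\sum_{i:z_i>s}\hat u_i(z\wedge s\mathbf 1)\le\delta\sum_{i:z_i>s}u_{H,i}(s).
\]
Integrating from $z_*=\min_iz_i$ to $\max_iz_i$ yields $\widehat H(z)\le H^\sharp(z_*)+\sum_i[\phi_i(z_i)-\phi_i(z_*)]$. Together with \eqref{e:diag}, this proves \eqref{e:sep}.
\end{proof}

If $U$ is compact and $H$ is $k$-Lipschitz, then $m(\overline u)-m(u)=|\overline u-u|$ and $m(u)-m(\underline u)=|u-\underline u|$ imply
\begin{equation}\label{e:ends}
u_H(y)=\overline u\ \text{ for }y>k,\qquad u_H(y)=\underline u\ \text{ for }y<-k.
\end{equation}

\begin{proposition}\label{p:policy}
Let $H\in\mathcal S$, let $h$ have sampler $Z$, and suppose that $U$ or $Z$ is bounded. Then
\[
\max_{\Pi\in\M(U)}\{\Pi(H)+\Ps_h(\Pi)\}=\E H^\sharp(Z),
\]
and the law of $u_H(Z)$ is a maximizer. If $Z$ has no atoms, it is the only comonotonic maximizer, and hence the only maximizer when $d=1$.
\end{proposition}

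\begin{proof}
Let $X\sim\Pi$, and for each $i$ take a copy $Z^i$ of $Z$ that is comonotonic with $X_i$. By \eqref{e:sep} and \eqref{e:diag},
\[
\Pi(H)+\Ps_h(\Pi)=\E\Big[H(X)+\sum_iX_iZ^i\Big]\le H^\sharp(0)+\sum_i\E\phi_i(Z)=\E H^\sharp(Z).
\]
Equality holds for $X=u_H(Z)$ and $Z^i=Z$. Conversely, equality and \eqref{e:sep} force $(Z^1,\dots,Z^d)$ to minimize $z\mapsto\sum_i[\phi_i(z_i)-X_iz_i]$ almost surely. If $Z$ has no atoms, then $\phi_i$ is a.s.\ differentiable at $Z^i$, so $X_i=u_{H,i}(Z^i)$. This determines the marginals, which in turn determine a comonotonic distribution.
\end{proof}

We call the law of $u_H(Z)$ the \emph{Choquet policy} for $(H,h)$.

\section{Online learning with Choquet regularizers}\label{s:3}

Let $\mathcal R$ be the set of $1$-Lipschitz supermodular functions on $U$. For $d=1$ it consists of all $1$-Lipschitz functions. Other Lipschitz constants are handled by scaling. In round $t$, a \emph{learner} chooses $\Pi_t\in\M(U)$ as a function of $r_1,\dots,r_{t-1}$, and then $r_t\in\mathcal R$ is revealed. Given $H_0\in\mathcal S$, put
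\[
H_t=H_0+\sum_{s\le t}r_s,\qquad R_t=\max_UH_t-\sum_{s\le t}\Pi_s(r_s).
\]
For compact $U$ and $H_0=0$, $R_t$ is the usual regret. In general, $-H_0(u)$ is a penalty charged to the comparator $u$. Given distortions $h^{(1)},h^{(2)},\dots$, fixed in advance, the \emph{Choquet learner} plays the Choquet policy for $(H_{t-1},h^{(t)})$ in round $t$.

The value of the game at position $H\in\mathcal S$, with $n$ rounds to go, is defined by the Bellman equation
\begin{equation}\label{e:bellman}
V_0(H)=\max_UH,\qquad V_n(H)=\inf_{\Pi\in\M(U)}\ \sup_{r\in\mathcal R}\ \{V_{n-1}(H+r)-\Pi(r)\}.
\end{equation}
A distribution attaining the infimum is called \emph{minimax at $(H,n)$}. In general the state and both controls in \eqref{e:bellman} are infinite-dimensional. The following static inequality allows us to solve it.

\begin{lemma}\label{l:step}
For $H\in\mathcal S$, $r\in\mathcal R$ and $y\in\R$,
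\begin{equation}\label{e:step}
(H+r)^\sharp(y)-\frac12\int_{y-1}^{y+1}r(u_H(s))\dd s\le\frac{H^\sharp(y+1)+H^\sharp(y-1)}2 .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $H$ by $H+ym$, we may take $y=0$. Fix $a\in U$. By monotonicity there is $z_i\in[-1,1]$ such that $u_{H,i}\le a_i$ on $(-1,z_i)$ and $u_{H,i}\ge a_i$ on $(z_i,1)$. Then
\[
\int_{-1}^1|u_{H,i}(s)-a_i|\dd s=\phi_i(1)+\phi_i(-1)-2[\phi_i(z_i)-a_iz_i].
\]
Summing over $i$ and using \eqref{e:diag} and \eqref{e:sep}, we get
\[
\int_{-1}^1|u_H(s)-a|\dd s\le H^\sharp(1)+H^\sharp(-1)-2H(a).
\]
Since $r(a)-r(u_H(s))\le|u_H(s)-a|$, it follows that
\[
H(a)+r(a)-\frac12\int_{-1}^1r(u_H(s))\dd s\le\frac{H^\sharp(1)+H^\sharp(-1)}2.
\]
Now maximize over $a$.
\end{proof}

\section{Solving the learning problem}\label{s:4}

\subsection{General results}

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, let $S_n=\epsilon_1+\dots+\epsilon_n$ with $S_0=0$, and let $\Theta$ be uniform on $[-1,1]$ and independent of everything else. Denote by
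\[
g_n\ \text{ the distortion of }\ S_n,\qquad h_n\ \text{ the distortion of }\ S_{n-1}+\Theta.
\]

\begin{theorem}\label{t:value}
For all $H\in\mathcal S$ and $n\ge1$,
\begin{equation}\label{e:value}
V_n(H)=\E H^\sharp(S_n)=\max_{\Pi\in\M(U)}\{\Pi(H)+\Ps_{g_n}(\Pi)\},
\end{equation}
and the Choquet policy for $(H,h_n)$ is minimax at $(H,n)$. The Choquet learner with $h^{(t)}=h_{T-t+1}$ guarantees $R_T\le V_T(H_0)$, and no learner guarantees less. In particular, for compact $U$ and $H_0=0$, the minimax regret is
\[
\frac D2\,\E|S_T|\sim D\sqrt{\frac T{2\pi}}.
\]
\end{theorem}

\begin{proof}
The first equality in \eqref{e:value} holds for $n=0$; assume it for $n-1$. The rewards $\pm m$ belong to $\mathcal R$, and for every $\Pi$,
\begin{equation}\label{e:pm}
V_{n-1}(H\pm m)\mp\Pi(m)=\E H^\sharp(S_{n-1}\pm1)\mp\Pi(m).
\end{equation}
These two numbers have average $\E H^\sharp(S_n)$, so $V_n(H)\ge\E H^\sharp(S_n)$. Next let $\Pi^*$ be the law of $u_H(S_{n-1}+\Theta)$. Setting $y=S_{n-1}$ in \eqref{e:step} and taking expectations gives
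\begin{equation}\label{e:adm}
V_{n-1}(H+r)-\Pi^*(r)\le\E H^\sharp(S_n),\qquad r\in\mathcal R.
\end{equation}
This completes the induction and shows that $\Pi^*$ is minimax. The second equality in \eqref{e:value} is Proposition~\ref{p:policy}.

Summing \eqref{e:adm} over the rounds gives $R_T\le V_T(H_0)$. Against $r_t=\epsilon_tm$, every learner has $\E R_T=\E H_0^\sharp(S_T)=V_T(H_0)$. Finally, if $H_0=0$, then $H_0^\sharp(y)=\max\{y\,m(\overline u),y\,m(\underline u)\}$, whose expectation at $y=S_T$ is $\frac D2\E|S_T|$.
\end{proof}

\begin{example}[The regularizers]
We have $g_1(p)=p\wedge(1-p)$, which gives the $L^1$-Wasserstein distance to the nearest Dirac measure. The regularizer $\Phi_{g_2}$ is half the inter-ES difference at level $3/4$. Next, $h_1(p)=p-p^2$ gives the Gini mean difference, and $h_2=2h_1$. By the central limit theorem, $g_n/\sqrt n$ and $h_n/\sqrt n$ converge to the distortion $h_{\rm G}$ of the standard normal law. So four regularizers that HWZ treat as separate examples arise from one game.
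\end{example}

\begin{example}[Quadratic penalty]
Let $U=\R$ and $N>0$. At $H(u)=yu-Nu^2/2$, the Choquet policy has quantile function $(y+h_n'(1-p))/N$, the form found by HWZ for LQ control. For $H_0(u)=-Nu^2/2$ we have $V_T(H_0)=\E S_T^2/(2N)$. Hence
\[
\sum_{t\le T}\big[r_t(u)-\Pi_t(r_t)\big]\le\frac N2u^2+\frac T{2N}\qquad\text{for all }u\in\R.
\]
This is the classical bound for online gradient ascent with step size $1/N$ (Zinkevich, 2003), with the same constants and without concavity of the rewards.
\end{example}

\begin{remark}
For $U=\{0,1\}^d$ and $H_0=0$, the minimax regret can also be found by running Cover's algorithm in each coordinate of the Lov\'asz extension, whose use in online learning is due to Hazan and Kale (2012). Supermodularity cannot be dropped, even on $\{0,1\}^2$. Take $r_1=\epsilon_1\mathbf 1_{\{u_1=u_2\}}$. Then take $r_2=\epsilon_2(u_1+u_2-1)$ if $\epsilon_1=1$, and $r_2=\epsilon_2(u_1-u_2)$ otherwise. These rewards are $1$-Lipschitz, and every learner has $\E R_2=3/2$, whereas $\frac D2\E|S_2|=1$.
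\end{remark}

\subsection{Uniqueness of the minimax regularizer}

Minimax policies need not be unique. The regularizer that generates them is nevertheless determined. In the next theorem $\M(U)$ carries the weak topology. We allow the value $-\infty$ so as to include differential entropy and negative divergences from a prior.

\begin{theorem}\label{t:unique}
Let $U$ be compact and $n\ge1$. Let $\Psi:\M(U)\to[-\infty,\infty)$ be concave, upper semicontinuous and not identically $-\infty$. Suppose that for every Lipschitz $H\in\mathcal S$, at least one maximizer of $\Pi(H)+\Psi(\Pi)$ is minimax at $(H,n)$. Then there is $c\in\R$ such that
\[
\Psi(\Pi)=\Ps_{h_n}(\Pi)+c\qquad\text{for every comonotonic }\Pi\in\M(U).
\]
In particular, if $d=1$, then $\Psi=\Phi_{h_n}+c$ on all of $\M(U)$.
\end{theorem}

Every Lipschitz $H\in\mathcal S$ is a finite sum of elements of $\mathcal R$. The hypothesis therefore concerns only positions that can occur in a long enough game.

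\begin{proof}
Write $\Phi=\Ps_{h_n}$, which is concave and continuous by the first expression in \eqref{e:phi}. Let $\mathcal C$ be the convex cone of Lipschitz functions in $\mathcal S$. Put $\Psi^*(H)=\max_\Pi\{\Pi(H)+\Psi(\Pi)\}$, and define $\Phi^*$ likewise. Both are finite.

\emph{Step 1.} If $\Pi$ is minimax at $(H,n)$, then both numbers in \eqref{e:pm} are at most their average $V_n(H)$. They are therefore equal. Thus all minimax policies at $(H,n)$ have the same value of $\Pi(m)$.

\emph{Step 2.} Fix $H\in\mathcal C$. For $y\in\R$, let $\Pi_y$ attain $\Psi^*(H+ym)$ and be minimax at $(H+ym,n)$. Let $\Pi_y^*$ be the Choquet policy for $(H+ym,h_n)$. The convex functions
\[
y\mapsto\Psi^*(H+ym)\qquad\text{and}\qquad y\mapsto\Phi^*(H+ym)
\]
have subgradients $\Pi_y(m)$ and $\Pi_y^*(m)$ at $y$. These agree by Step 1 and Theorem~\ref{t:value}, so the two functions differ by a constant. For large $y$, \eqref{e:ends} and $|S_{n-1}+\Theta|\le n$ give $\Pi_y^*=\delta_{\overline u}$. Then $\Pi_y(m)=m(\overline u)$, which forces $\Pi_y=\delta_{\overline u}$. As $\Phi(\delta_{\overline u})=0$, the constant is $c=\Psi(\delta_{\overline u})$, which does not depend on $H$. Setting $y=0$, we obtain $\Psi^*=\Phi^*+c$ on $\mathcal C$.

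\emph{Step 3.} Let $\Pi$ be comonotonic, and suppose that $\Pi'(H)\ge\Pi(H)$ for all $H\in\mathcal C$. We claim that $\Pi'=\Pi$. The cone $\mathcal C$ contains $\pm f(u_i)$ for every Lipschitz $f$, so the marginals agree. It also contains $\prod_if_i(u_i)$ for nonnegative, nondecreasing Lipschitz functions $f_i$. By approximation, for every $x\in\R^d$,
\[
\Pi'(\{u\ge x\})\ge\Pi(\{u\ge x\})=\min_i\Pi^i([x_i,\infty))\ge\Pi'(\{u\ge x\}),
\]
which proves the claim. Since $\mathcal C$ is a cone, $\inf_{H\in\mathcal C}\{\Pi'(H)-\Pi(H)\}=-\infty$ for every $\Pi'\ne\Pi$.

\emph{Step 4.} The real-valued function $\exp\{\Pi'(H)-\Pi(H)+\Psi(\Pi')\}$ is quasi-concave and upper semicontinuous in $\Pi'$ on the compact convex set $\M(U)$. It is convex and continuous in $H\in\mathcal C$ for the uniform norm. By the minimax theorem of Sion (1958), the infimum over $H$ and the supremum over $\Pi'$ commute. Taking logarithms and using Step 3,
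\[
\inf_{H\in\mathcal C}\{\Psi^*(H)-\Pi(H)\}=\sup_{\Pi'}\inf_{H\in\mathcal C}\{\Pi'(H)-\Pi(H)+\Psi(\Pi')\}=\Psi(\Pi).
\]
The same identity holds for $\Phi$, and Step 2 finishes the proof.
\end{proof}

We can also describe the minimax policies that do not come from a regularizer. HWZ compare levels of exploration by the convex order $\preceq_{\rm cx}$. In this order, the Choquet policy is the most exploratory minimax policy. Far from the horizon, every minimax policy is close to Gaussian Choquet regularization at temperature $\sqrt n$.

\begin{proposition}\label{p:cx}
Let $U\subset\R$ be compact, let $H$ be continuous on $U$, and let $\Pi$ be minimax at $(H,n)$. Let $\Pi^*$ and $\Pi^{\rm G}$ be the Choquet policies for $(H,h_n)$ and $(H,\sqrt n\,h_{\rm G})$. Then
\begin{enumerate}[(i)]
\item $\Pi\preceq_{\rm cx}\Pi^*$;
\item $W_1(\Pi,\Pi^{\rm G})\le CD/\sqrt n$, where $W_1$ is the $L^1$-Wasserstein distance and $C$ is an absolute constant.
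\end{enumerate}
\end{proposition}

\begin{proof}
(i) The means agree by Step 1 above. It thus suffices to prove
\begin{equation}\label{e:cx}
\Pi(|\cdot-a|)\le\Pi^*(|\cdot-a|),\qquad a\in[\underline u,\overline u].
\end{equation}
First let $a=u_H(y_0)$, and put $r=-|\cdot-a|$ and $\psi(y)=H^\sharp(y)-ay$. Given $y$, let $y'$ be the point of $[y-1,y+1]$ nearest to $y_0$, and let $a'=u_H(y')$. Monotonicity of $u_H$ gives $|a'-a|=(y-y')(a'-a)$. Hence
\[
(H+r)^\sharp(y)\ge H(a')-|a'-a|+ya'=\psi(y')+ay.
\]
It also gives $\int_{y-1}^{y+1}|u_H(s)-a|\dd s=\psi(y+1)+\psi(y-1)-2\psi(y')$. So \eqref{e:step} is an equality for this $r$ and every $y$. Therefore
\[
V_{n-1}(H+r)-\Pi^*(r)=V_n(H)\ge V_{n-1}(H+r)-\Pi(r),
\]
which is \eqref{e:cx}. By continuity, \eqref{e:cx} holds on the closure $A$ of the range of $u_H$. The set $A$ contains $\underline u$ and $\overline u$ and supports $\Pi^*$. On each gap of $A$, the right side of \eqref{e:cx} is affine in $a$ and the left side is convex, so the inequality holds there too.

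(ii) Let $\Pi^\circ$ be the law of $u_H(S_{n-1})$. By \eqref{e:value}, $V_{n-1}(H+r)\ge V_{n-1}(H)+\Pi^\circ(r)$. Since $\Pi$ is minimax, $\Pi^\circ(r)-\Pi(r)\le V_n(H)-V_{n-1}(H)$ for every $1$-Lipschitz $r$. By Kantorovich--Rubinstein duality and \eqref{e:diag},
\begin{align*}
W_1(\Pi,\Pi^\circ)\le V_n(H)-V_{n-1}(H)&\le\tfrac12\E\big[u_H(S_{n-1}+1)-u_H(S_{n-1}-1)\big]\\
&\le\frac D2\max_s\p(S_{n-1}=s)\le\frac D{2\sqrt n}.
\end{align*}
The third inequality holds because the values of $S_{n-1}$ are spaced by $2$, so that the increments of $u_H$ telescope. Finally, each set $\{y:u_H(y)>x\}$ with $\underline u<x<\overline u$ is a half-line. Thus $W_1(\Pi^\circ,\Pi^{\rm G})$ is at most $D$ times the Kolmogorov distance between the law of $S_{n-1}$ and $\mathrm N(0,n)$. That distance is $O(n^{-1/2})$ by the Berry--Esseen theorem.
\end{proof}

\subsection{Unknown horizons}

The regularizers in Theorem~\ref{t:value} depend on the number of rounds left. We now ask for bounds that hold at all times simultaneously.

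\begin{theorem}\label{t:any}
Let $U$ be compact, let $H_0=0$, and let $(\beta_t)_{t\ge0}$ be real numbers. The following are equivalent.
\begin{enumerate}[(i)]
\item Some learner guarantees $R_t\le\beta_t$ for all $t$ and all rewards in $\{m,-m\}$.
\item $\frac D2\E|S_\tau|\le\E\beta_\tau$ for every bounded stopping time $\tau$ of the random walk.
\item Some Choquet learner guarantees $R_t\le\beta_t$ for all $t$ and all rewards in $\mathcal R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate $U$ so that $m(\overline u)=-m(\underline u)=D/2$. Clearly (iii) implies (i). Against $r_t=\epsilon_tm$, the process $R_t-\frac D2|S_t|$ is a martingale starting at $0$, so (i) implies (ii).

Assume (ii), and define
\[
F_t(y)=\sup_\tau\E\Big[\frac D2|y+S_\tau|-\beta_{t+\tau}\Big],
\]
the supremum being over bounded stopping times. Then $F_0(0)\le0$. Stopping at once, or taking at least one step, gives
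\begin{equation}\label{e:snell}
F_t(y)\ge\frac D2|y|-\beta_t,\qquad F_{t-1}(y)\ge\frac{F_t(y+1)+F_t(y-1)}2 .
\end{equation}
Each $F_t$ is even and is a supremum of convex $\frac D2$-Lipschitz functions. By \eqref{e:snell} and induction it is finite at one point, and hence everywhere. Its slopes tend to $\pm D/2$, so the measure $F_t''/D$ is the law of a symmetric random variable $Y_t$. For $y>0$,
\[
F_t(y)-\frac D2y=F_t(0)-D\int_0^y\p(Y_t>s)\dd s.
\]
The left side is bounded below, so $Y_t$ is integrable. Comparing derivatives, we get
\[
F_t(y)=\frac D2\E|y+Y_t|-c_t
\]
for a constant $c_t$. Letting $y\to\infty$ in the first part of \eqref{e:snell} shows that $c_t\le\beta_t$.

If $H\in\mathcal S$ is Lipschitz, then by \eqref{e:ends} we can write $H^\sharp(y)=\text{const}+\frac D2\int|y-s|\,\theta(\mathrm ds)$ for a compactly supported probability measure $\theta$. Integrating the second part of \eqref{e:snell} at $y=-s$ against $\theta$ gives
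\begin{equation}\label{e:lift}
\E\,\frac{H^\sharp(Y_t+1)+H^\sharp(Y_t-1)}2-c_t\le\E H^\sharp(Y_{t-1})-c_{t-1}.
\end{equation}
Let $h^{(t)}$ be the distortion of $Y_t+\Theta$. For the corresponding Choquet learner and any fixed rewards in $\mathcal R$, put
\[
P_t=\E H_t^\sharp(Y_t)-c_t-\sum_{s\le t}\Pi_s(r_s).
\]
Lemma~\ref{l:step} at $y=Y_t$, followed by \eqref{e:lift} with $H=H_{t-1}$, gives $P_t\le P_{t-1}$. Hence $P_t\le P_0=F_0(0)\le0$. By Jensen's inequality $\max_UH_t\le\E H_t^\sharp(Y_t)$, and so $R_t\le P_t+c_t\le\beta_t$.
\end{proof}

\begin{example}[The optimal anytime constant]
Davis (1976) showed that the least $\gamma$ such that $\E|S_\tau|\le\gamma\,\E\sqrt\tau$ for all finite stopping times is $\gamma=1.3069\ldots$, the positive root of $e^{x^2/2}=x\int_0^xe^{s^2/2}\dd s$; see also Harvey et al.\ (2020). By Fatou's lemma, bounded stopping times give the same constant. Hence a Choquet learner guarantees $R_t\le\frac\gamma2D\sqrt t$ for all $t$, and no learner achieves a smaller constant. For $U=\{0,1\}$ this is the main theorem of Harvey et al.\ (2020).
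\end{example}

\subsection{Comparison with entropy regularization}

By Theorem~\ref{t:unique}, entropy is not exactly optimal. We now show that it does not even have the optimal order, and that the same is true of a much larger class of methods.

\begin{definition}
A learner on an interval is \emph{value-based} if every $\Pi_t$ has a Lebesgue density $u\mapsto f_t(H_{t-1}(u))$ with $f_t$ nondecreasing. The function $f_t$ may depend on the horizon and on the entire history.
\end{definition}

This covers regularization by Shannon or Tsallis entropy, with any adaptive choice of temperature.

\begin{theorem}\label{t:entropy}
Let $U$ be a compact interval of length $D$, and let $H_0=0$. For all $T$ larger than an absolute constant and every value-based learner, there are $1$-Lipschitz rewards with
\[
R_T\ge\frac D{100}\sqrt{T\log T}.
\]
\end{theorem}

\begin{proof}
By scaling, take $U=[-2,2]$. Put
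\[
k=\Big\lfloor\frac14\log_{12}T\Big\rfloor,\qquad\ell=\Big\lfloor\sqrt{\frac T{2k}}\Big\rfloor,\qquad w_j=12^{-j},\qquad\chi(u)=(-1)\vee(u\wedge1).
\]
We generate random rewards in phases $j=0,\dots,k-1$. At the start of phase $j$, the cumulative reward will equal its maximum $M_j$ on two intervals of length $w_j$, one in $[-2,-1]$ and one in $[1,2]$. This is true for $j=0$.

In the first part of the phase, the rewards are $\pm\chi$ with independent fair signs. Stop when the sum $S$ of these signs reaches $\pm\ell$, or after $\ell^2$ rounds if that comes first. Let $\tau$ be the duration and $\alpha=\p(|S|=\ell)$. Then $\E|S|\ge\alpha\ell$, and also $\E|S|\ge\E S^2/\ell=\E\tau/\ell\ge(1-\alpha)\ell$. Thus $\E|S|\ge\ell/2$. The learner's expected gain in these rounds is zero. Afterwards, the cumulative reward equals its new maximum $M_j+|S|$ on one of the two intervals, say $I$, and equals $M_j-|S|$ on the other.

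In the second part, choose a subinterval $J$ of the other interval with length $w_j/4=3w_{j+1}$. For $2|S|/w_{j+1}$ rounds, use the reward
\[
r(u)=w_{j+1}\wedge\operatorname{dist}(u,\R\setminus J).
\]
Throughout these rounds the cumulative reward is maximal on $I$. The learner's density is therefore constant and maximal on $I$, and so it is at most $1/w_j$ everywhere. Hence $\Pi_t(J)\le1/4$, and the learner gains at most $|S|/2$ in total. At the end, the middle third of $J$ has reached the maximum $M_{j+1}=M_j+|S|$. This middle third and a subinterval of $I$ serve for the next phase.

Each phase increases the expected regret by at least $\E|S|/2\ge\ell/4$. For large $T$, the phases take at most
\[
k\ell^2+2k\ell\,12^k\le\frac T2+\sqrt{2k}\,T^{3/4}\le T
\]
rounds, and we use zero rewards afterwards. Some realization therefore has $R_T\ge k\ell/4$. Since $k\ell/4\sim\frac14(8\log12)^{-1/2}\sqrt{T\log T}$ and this coefficient exceeds $0.05>4/100$, the proof is complete.
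\end{proof}

The order $\sqrt{T\log T}$ is attained by entropy regularization, as recalled in the introduction. The proof shows the cause of the loss. A value-based learner cannot give much weight to a narrow set of actions that trails a wide one, even when the two sets are far apart and their rewards can move separately. A Choquet regularizer weighs actions by their distances from one another and has no such restriction.

\section{Exploratory control with changing rewards}\label{s:5}

We return to the diffusion model of HWZ, with compact $U\subset\R$ and uncontrolled volatility:
\begin{equation}\label{e:sde}
\mathrm dX_t=\Pi_t\big(b(X_t,\cdot)\big)\dd t+\xi(X_t)\dd W_t,\qquad X_0=x.
\end{equation}
Assume that $\xi$ is bounded and Lipschitz with $\xi\ge\xi_0>0$. Assume that $b$ is continuous, $L_b$-Lipschitz in $u$, and satisfies $|b|\le\bar b$. Episode $k=1,\dots,T$ has its own reward $r_k(x,u)$, which is continuous, $L_r$-Lipschitz in $u$ with $L_r>0$, and satisfies $|r_k|\le\bar r$. For a discount rate $\rho>0$, the unregularized payoff is
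\[
J_k(x,\Pi)=\E_x\int_0^\infty e^{-\rho t}\,\Pi_t\big(r_k(X_t,\cdot)\big)\dd t.
\]
The agent chooses a feedback policy $\Pi^{(k)}(\cdot\,;x)$ before seeing $r_k$, and then evaluates it. Put $v_k=J_k(\cdot,\Pi^{(k)})$ and $q_k(x,u)=r_k(x,u)+b(x,u)v_k'(x)$. We use the policies
\begin{equation}\label{e:update}
\Pi^{(k)}(\cdot\,;x)=\operatorname*{arg\,max}_{\Pi\in\M(U)}\Big\{\sum_{j<k}\Pi\big(q_j(x,\cdot)\big)+L\,\Phi_{h_{T-k+1}}(\Pi)\Big\},
\end{equation}
where $L=L_r+KL_b$ and $K=(2\bar r/\rho+4\bar r/\xi_0^2)\exp(2\bar b/\xi_0^2)$. The idea of running one learner at each state is due to Even-Dar, Kakade and Mansour (2009).

\begin{proposition}\label{p:rl}
The policies \eqref{e:update} are well defined. For every $x$ and every progressively measurable control $\Pi$ for which \eqref{e:sde} has a solution,
\[
\sum_{k=1}^T\big[J_k(x,\Pi)-J_k(x,\Pi^{(k)})\big]\le\frac{LD}{2\rho}\,\E|S_T|.
\]
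If $\bar r\ge L_rD/2$, no agent can guarantee less than $\frac{L_rD}{2\rho}\E|S_T|$.
\end{proposition}

\begin{proof}
Suppose that $q_1,\dots,q_{k-1}$ are continuous. By Proposition~\ref{p:policy}, \eqref{e:update} is the Choquet policy for $(L^{-1}\sum_{j<k}q_j(x,\cdot),h_{T-k+1})$. It is weakly continuous in $x$, because the maximizer defining $H^\sharp(y)$ is unique for all but countably many $y$ and the sampler has no atoms. The averages $\tilde b$ and $\tilde r$ of $b$ and $r_k$ under this policy are thus bounded and continuous. With bounded measurable drift and our assumptions on $\xi$, the state equation has a unique strong solution (Zvonkin, 1974).

Solve $\rho v=\tilde r+\tilde bv'+\frac12\xi^2v''$ on $[-j,j]$ with zero boundary values. The maximum principle gives $|v|\le\bar r/\rho$. So every unit subinterval contains a point where $|v'|\le2\bar r/\rho$, and $|v''|\le(4\bar r+2\bar b|v'|)/\xi_0^2$. Gronwall's inequality yields $|v'|\le K$. Letting $j\to\infty$ along a subsequence gives a bounded $C^2$ solution on $\R$ with $|v'|\le K$, which equals $v_k$ by It\^o's formula. Hence $q_k$ is continuous and $L$-Lipschitz in $u$, and the induction continues.

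Applying It\^o's formula to $e^{-\rho t}v_k(X_t)$ under the control $\Pi$ gives
\[
J_k(x,\Pi)-v_k(x)=\E_x\int_0^\infty e^{-\rho t}\Big[\Pi_t\big(q_k(X_t,\cdot)\big)-\Pi^{(k)}\big(q_k(X_t,\cdot);X_t\big)\Big]\dd t.
\]
The process $X$ here does not depend on $k$. At each state, Theorem~\ref{t:value} applied to the rewards $q_k/L$ bounds the sum of the brackets over $k$ by $\frac{LD}2\E|S_T|$. This proves the upper bound.

For the lower bound, take $r_k(x,u)=\epsilon_kL_r\big(u-(\underline u+\overline u)/2\big)$. Any agent's total payoff has mean zero, while the better endpoint of $U$ earns $L_rD|S_T|/(2\rho)$.
\end{proof}

The two bounds have the same order in $T$, and they coincide when $L_b=0$. Neither an LQ structure nor concavity in the action is needed.

\section{Conclusion}\label{s:6}

For real-valued actions and Lipschitz rewards, minimax optimality determines the regularizer, including its temperature, and the result is a Choquet regularizer. The absence of concavity then adds nothing to the regret. The same holds for the sum of the marginal regularizers, on comonotonic policies, when actions are multi-dimensional and rewards are supermodular.

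Our results assume that each reward function is revealed in full, and Section~\ref{s:5} also assumes exact policy evaluation. We have not treated bandit feedback or controlled volatility. The exact constant in Proposition~\ref{p:rl} remains open when the action affects the drift, as does the exact regularizer for general Lipschitz rewards in dimension two or more.

\end{document}
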